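# Chebyshev filtered subspace iteration with one degree per vector: convergence rates and a sharp limit on the spread of the degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigensolvers such as ChASE filter each Ritz vector with a Chebyshev polynomial of its own degree, and assume that each vector converges at the rate of its own polynomial. The classical theory of subspace iteration does not cover this procedure. We prove the assumed rates, in exact arithmetic and with all vectors kept in the Rayleigh–Ritz step, when the inaccurate vectors share the largest degree and an explicit coupling number is small. The bound is non-asymptotic and allows almost every starting subspace. It needs no spectral gap if very close eigenvalues are assigned the slowest rate among them. Up to lower-order terms, a degree may fall short of the largest one by twice the total degree that the vector has already received. The factor two cannot be increased. We also show that hard locking can cause permanent stagnation well within this limit.

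## 1. Introduction

Chebyshev filtered subspace iteration computes the lowest eigenpairs of a Hermitian matrix by alternating a polynomial filter with a Rayleigh–Ritz projection. Most of the work is spent in the filter. Eigenvectors far from the damped part of the spectrum converge fastest, so the ChASE library gives each Ritz vector only the degree that it is predicted to need [13]. The prediction is that the error of a vector is divided by the value of its own polynomial at its own eigenvalue.

Di Napoli and Wu [2] use the resulting convergence ratios to estimate the condition number of the filtered vectors. They describe the convergence statement itself as a rule of thumb, and leave its proof outside their scope [2, Sec. 2.2]. In this work we prove the rule under a condition on one explicit quantity, the coupling number. We also show that, when this quantity is large, a single filtering step can destroy an eigenvector that had been approximated accurately.

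### 1.1. Degree optimization: its origin and the existing theory

The theory of subspace iteration goes back to Rutishauser [10] and Stewart [12]. If one polynomial $p$ is applied to all vectors, the search space $\mathcal V$ becomes $p(A)\mathcal V$, whatever its basis. A rate for each eigenvector follows by tracking one suitable element of $\mathcal V$ [11, Ch. 5]. Recent work treats clustered eigenvalues [15], inexact products [5], and degrees that change between iterations [14]. These analyses also apply one filter to the whole block.

Individual degrees were implemented by Berljafa, Wortmann and Di Napoli [1], by Levitt and Torrent in ABINIT [6, Sec. 5.4], and in ChASE [13]. They are justified there by approximations valid near convergence. The paper [13] also refers to a companion manuscript, which we have not seen. We know of no non-asymptotic convergence theorem for this procedure.

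The difficulty is that the next search space now depends on the Ritz basis, and hence nonlinearly on the current space. In the eigenvector basis, the filter multiplies the array of vectors entrywise by a matrix that generally has rank greater than one. The representation by diagonal factors in [2, Sec. 2.3] is therefore only an approximation.

Our proofs use two known ideas. Summing Ritz value errors to avoid small gaps is a device of cluster robust analysis, as in Ovtchinnikov [9]. The error of a Ritz vector inside the search space is of second order, a fact exploited by Nakatsukasa [8]. A related effect for a single rational filter was analyzed by Horning and Nakatsukasa [3].

### 1.2. The iteration with one degree per vector

Let $A$ be Hermitian, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. Put $w=\lambda_n-\lambda_1>0$. The search space has dimension $\ell<n$, and arithmetic is exact.

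**Algorithm 1 (one sweep, $\mathcal V\mapsto\mathcal V'$).**

1. Compute the Ritz values $\theta_1\le\dots\le\theta_\ell$ and orthonormal Ritz vectors $v_j$ of $A$ in $\mathcal V$. Their residuals are $r_j=Av_j-\theta_jv_j$.
2. Choose an interval $[\alpha,\beta]$ with $\alpha\ge\lambda_\ell$ and $\beta\ge\lambda_n$. Let $c$ be its center and $e>0$ its half-width.
3. Choose degrees $m_1,\dots,m_\ell\ge0$. Their maximum is the *top degree* $m$.
4. Set $\mathcal V'=\operatorname{span}\{p_{m_1}(A)v_1,\dots,p_{m_\ell}(A)v_\ell\}$.

With $C_d$ the Chebyshev polynomial of degree $d$, the filters are
$$
p_d(\lambda)=\frac{C_d((c-\lambda)/e)}{C_d((c-\alpha')/e)},\qquad \alpha'=\min\{\alpha,\lambda_{\ell+1}\}.
$$
The denominator does not affect $\mathcal V'$. For $i\le\ell$, define $\rho_i\ge1$ by $(\rho_i+\rho_i^{-1})/2=(c-\lambda_i)/e$. Then $\rho_i^{-1}$ is the convergence ratio of [2].

The choices in steps 2 and 3 may depend on everything computed so far. In particular, the choice $\alpha=\theta_\ell$ of ChASE is allowed.

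A vector of degree zero is not filtered but still takes part in step 1. This is *soft locking*. In *hard locking*, which is used in [13], a converged vector is frozen and the projection is restricted to its orthogonal complement in the search space.

### 1.3. The coupling number and the convergence bounds

Ritz vectors of nearly equal eigenvalues can mix freely, so we group them.

**Definition 1.1 (clusters).** Fix a resolution $\delta\in(0,w]$. Cut the list $1,\dots,n$ wherever $\lambda_{i+1}-\lambda_i\ge\delta$. The pieces are the *clusters*. Let $\Delta$ be the largest eigenvalue difference within a cluster contained in $\{1,\dots,\ell\}$, or zero if there is no such cluster. Put
$$
\delta_*=\frac{\delta^2}{\delta+\Delta}\in[\delta/\ell,\delta].
$$
The resolution is *admissible* for a sweep if $\Delta=0$ or $m^2(\delta+\Delta)\le e$.

Since $\delta+\Delta\le\ell\delta$, every resolution with $\ell m^2\delta\le e$ is admissible, whatever the spectrum. The smallest nonzero eigenvalue gap is also admissible. We assume throughout that one $\delta$ has been fixed which is admissible for all sweeps considered.

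**Definition 1.2 (front, gain, coupling number).** A *front* of a sweep is an index $k\le\ell$, either zero or the last index of a cluster, such that $m_j=m$ for all $j>k$. The *gain* of an index $a\le\ell$ is
$$
g_a=\min\{p_{m_j}(\lambda_j):\ j\le\ell\text{ lies in the cluster of }a\}.
$$
The *coupling number* of a sweep with front $k$ is
$$
\chi=\frac1{\delta_*}\sum_{j\le k}(\theta_j-\lambda_j)\,\frac{p_m(\lambda_j)}{g_j}. \tag{1.1}
$$

If the clusters are singletons, then $g_a=p_{m_a}(\lambda_a)$ is exactly the predicted gain, and (2.1) below gives
$$
\chi\le\delta^{-1}\sum_{j\le k}(\theta_j-\lambda_j)\rho_j^{\,m-m_j}.
$$
Vectors beyond the front do not enter (1.1) and need not be accurate.

For a cluster $J$ we write $D_J=\sum_{j\in J}(\theta_j-\lambda_j)$, and $g_J$ for its common gain. A prime marks quantities after the sweep. Unlabelled norms are Euclidean or Frobenius. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ are absolute. The hypothesis $x\ll1$ means that $x$ is below a sufficiently small absolute constant.

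The first result concerns a sweep in which all degrees are free.

**Theorem 1.3 (one sweep).** *Suppose that $\lambda_{\ell+1}-\lambda_\ell\ge\delta$ and that $\chi\ll1$ for the front $k=\ell$. Then $\dim\mathcal V'=\ell$, and every cluster $J\subset\{1,\dots,\ell\}$ satisfies*
$$
D_J'\le(1+O(\chi))\,D_J/g_J^2 .
$$
*If $J=\{a\}$, then also*
$$
\|r_a'\|\le\Big(1+O\big(\chi\sqrt{w/\delta}\,\big)\Big)\frac{\|r_a\|}{p_{m_a}(\lambda_a)}. \tag{1.2}
$$

Inequality (1.2) is a rigorous form of the residual prediction behind the degree rules of [6, 13].

For the main result, call an $\ell$-dimensional space *regular* if it has a basis
$$
u_i=x_i+X_3t_i\quad(i\le\ell),\qquad X_3=(x_{\ell+1},\dots,x_n).
$$
Almost every space is regular. The singular values of $T=(t_1,\dots,t_\ell)$ are the tangents of its principal angles with $\operatorname{span}\{x_1,\dots,x_\ell\}$.

**Theorem 1.4 (convergence from any regular start).** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal V_0$ be regular, let $\tau=\|T^{(0)}\|$, and put*
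$$
K=4w(1+\tau^2)/\delta .
$$
*Perform $N$ sweeps with fronts $k_1\le\dots\le k_N$, and suppose that*
$$
\chi_1+\dots+\chi_N\le c_0/K. \tag{1.3}
$$
*Then all search spaces are regular, and for every $a\le\ell$,*
$$
\sin\angle(x_a,\mathcal V_N)\le\epsilon_a:=\frac{4K^{(\omega+1)/2}}{G_{a,N}},\qquad G_{a,N}=\prod_{s=1}^Ng_a^{(s)}. \tag{1.4}
$$
*For $a\le k_N$, the final Ritz pairs satisfy $\theta_a-\lambda_a\le\delta\epsilon_a^2$ and $\|r_a\|\le\sqrt{w\delta}\,\epsilon_a$.*

*Here $\omega=\min\{\ell,N\}$. If the interval and the top degree are the same in all sweeps, one may take $\omega=\min\{\ell,1+\ln N\}$.*

Thus each eigenvector collects the product of its own gains, with a prefactor that stays bounded as $N$ grows. For a Gaussian start, $K$ can be taken polynomial in the problem parameters and independent of the eigenvalue gaps (Section 3.4).

Hypothesis (1.3) can be replaced by one that does not involve the current errors.

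**Corollary 1.5 (the factor two).** *Put $L=16N\ell^2K^{\omega+3}/c_0$. In the setting of Theorem 1.4, condition (1.3) holds if every sweep $s$ satisfies*
$$
p_m(\lambda_j)/g_j\le G_{j,s-1}^2/L\qquad\text{for all }j\le k_s. \tag{1.5}
$$

To read (1.5) in terms of degrees, suppose that the clusters are singletons and that the interval is fixed, with $\lambda_\ell<\alpha\le\lambda_{\ell+1}$. Let $M_j$ be the total degree that column $j$ has received in earlier sweeps. Then $G_{j,s-1}\ge2^{-N}\rho_j^{M_j}$, so it suffices that
$$
m-m_j\ \le\ 2M_j-\frac{\ln(4^NL)}{\ln\rho_j}\qquad(j\le k_s). \tag{1.6}
$$
Theorem 4.1 shows that no larger coefficient can replace the 2.

Section 2 describes the structure of accurate Ritz vectors and of their filtered images. Section 3 proves the bounds above. Section 4 gives exactly solvable examples showing sharpness and the failure of hard locking. Section 5 concludes.

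## 2. Spectral decomposition of Ritz vectors filtered with unequal degrees

This section first records the properties of the filters that we need. It then shows that accurate Ritz vectors interact only through products of their errors, and uses this to invert the leading block of the filtered array. We work in the eigenvector basis, so that $A$ is diagonal.

### 2.1. Properties of the filters

For $\lambda\le\alpha$ write $(c-\lambda)/e=\cosh\gamma$, and let $\gamma'$ correspond to $\alpha'$. Then $p_d(\lambda)=\cosh(d\gamma)/\cosh(d\gamma')$. If $\gamma\ge\gamma'$, the derivative of $\ln p_d$ with respect to $d$ is
$$
\gamma\tanh(d\gamma)-\gamma'\tanh(d\gamma')\in[0,\gamma].
$$
Moreover $|p_d|\le1$ on $[\alpha',\beta]$. Hence, for $0\le d\le m$,
$$
|p_d(\lambda_i)|\le1\quad(i>\ell),\qquad
1\le p_d(\lambda_i)\le p_m(\lambda_i)\le\rho_i^{m-d}p_d(\lambda_i)\quad(i\le\ell). \tag{2.1}
$$

The derivative of $\ln p_d$ with respect to $\lambda$ has modulus $d\tanh(d\gamma)/(e\sinh\gamma)\le m^2/e$. By admissibility, if $i$ and $j$ lie in one cluster contained in $\{1,\dots,\ell\}$, then
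$$
\left|\frac{p_d(\lambda_i)}{p_d(\lambda_j)}-1\right|\le\frac{2|\lambda_i-\lambda_j|}{\delta+\Delta}\le2. \tag{2.2}
$$

### 2.2. The structure of accurate Ritz vectors

Let $k\le\ell$ be the last index of a cluster. From now on $J$ and $J'$ denote clusters in $\{1,\dots,k\}$. Split $A=\operatorname{diag}(\Lambda_1,\Lambda_2,\Lambda_3)$ into blocks of orders $k$, $\ell-k$ and $n-\ell$, and put $\Lambda_+=\operatorname{diag}(\Lambda_2,\Lambda_3)$.

We measure the error of column $j\le k$ with the weight
$$
P_j=(\Lambda_+-\lambda_j)^{1/2},\qquad \delta I\le P_j^2\le wI .
$$
For $Y=(y_1,\dots,y_k)\in\mathbb C^{(n-k)\times k}$, let $\tilde Y$ have columns $\tilde y_j=P_jy_j$. The submatrix $\tilde Y_J$ consists of the columns indexed by $J$.

The identity $P_j^2P_i^{-2}=I+(\lambda_i-\lambda_j)P_i^{-2}$ gives
$$
\|P_jP_i^{-1}\|_2\le\phi_{ij}:=\Big(1+\frac{|\lambda_i-\lambda_j|}{\delta}\Big)^{1/2},\qquad
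\|P_jP_i^{-1}-I\|_2\le\frac{|\lambda_i-\lambda_j|}{\delta}. \tag{2.3}
$$
Within a cluster, $\phi_{ij}\le\delta/\delta_*$. Between different clusters, $\phi_{ij}^2\le2|\lambda_i-\lambda_j|/\delta$.

**Lemma 2.1.** *Let $\mathcal U$ be any $k$-dimensional space, and let $\theta_j$, $r_j$ and $D_J$ refer to its Ritz pairs. Write its array of Ritz vectors as $\binom SB$, with $S$ of order $k$. Put $D=\sum_JD_J$ and $\eta=D/\delta_*$.*

1. *If $\mathcal U$ is the range of $\binom IZ$, then $D\le\|\tilde Z\|^2$.*

*If $\eta\ll1$, then $\mathcal U$ has this form with $Z=BS^{-1}$, and the following hold.*

2. *Both $\|\tilde Z_J\|^2$ and $\|\tilde B_J\|^2$ equal $(1+O(\eta))D_J$.*
3. *If $i$ and $j$ lie in different clusters, then $\phi_{ij}|S_{ij}|\le4\|\tilde z_i\|\|\tilde b_j\|/\delta$.*
4. *$\operatorname{tr}(I-S_{JJ}^HS_{JJ})\le4D_J/\delta$ and $\|\Lambda_JS_{JJ}-S_{JJ}\Lambda_J\|\lesssim\eta\delta$, where $\Lambda_J=\operatorname{diag}(\lambda_j)_{j\in J}$.*
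5. *$\|\tilde B_J-\tilde Z_JS_{JJ}\|\lesssim\eta\sqrt{D_J}$ and $\|r_j\|=(1+O(\eta))\|P_j\tilde b_j\|$.*

*Proof.* Shift $A$ so that $\lambda_k=0$. Then
$$
D=\operatorname{tr}(B^H\Lambda_+B)+\operatorname{tr}\big((I-SS^H)(-\Lambda_1)\big),
$$
and both terms are nonnegative. Thus $\|B\|^2\le D/\delta\le\eta$. Since $S^HS=I-B^HB$, the matrix $S$ is invertible when $\eta<1$.

Whenever $S$ is invertible, $Q:=SS^H=(I+Z^HZ)^{-1}$, and
$$
D=\operatorname{tr}(QZ^H\Lambda_+Z)+\operatorname{tr}\big(QZ^HZ(-\Lambda_1)\big).
$$
Replacing $Q$ by $I$ gives $\|\tilde Z\|^2$. The matrix $Q$ commutes with $Z^HZ$ and satisfies $(1-\eta)I\le Q\le I$. Therefore
$$
(1-\eta)\|\tilde Z\|^2\le D\le\|\tilde Z\|^2 .
$$
This proves statement 1. Assume now that $\eta\ll1$, so that $\|\tilde Z\|^2\le2D$.

The residual $r_j$ is orthogonal to the columns of $\binom IZ$. This gives
$$
E_{ij}:=(\theta_j-\lambda_i)S_{ij}=z_i^H(\Lambda_+-\theta_j)b_j. \tag{2.4}
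$$
Since $0\le\theta_j-\lambda_j\le\eta\delta$, we have $(1-\eta)P_j^2\le\Lambda_+-\theta_j\le P_j^2$. Hence $|E_{ij}|\le\phi_{ij}\|\tilde z_i\|\|\tilde b_j\|$. Between different clusters,
$$
|\theta_j-\lambda_i|\ge|\lambda_j-\lambda_i|/2\ge\delta\phi_{ij}^2/4,
$$
which proves statement 3.

By (2.4), $r_j=\binom{-Z^H}{I}(\Lambda_+-\theta_j)b_j$. As $\|Z\|^2\le2\eta$, the residual formula in statement 5 follows.

Write $\zeta=\|\tilde Z_J\|$, $\varepsilon=\|\tilde B_J\|$ and $\kappa=\|\Lambda_JS_{JJ}-S_{JJ}\Lambda_J\|$. With $\Theta_J=\operatorname{diag}(\theta_j)_{j\in J}$ we have $E_{JJ}=S_{JJ}\Theta_J-\Lambda_JS_{JJ}$, so
$$
\|E_{JJ}\|\le(\delta/\delta_*)\zeta\varepsilon,\qquad \kappa\le(\delta/\delta_*)\zeta\varepsilon+D. \tag{2.5}
$$

For $j\in J$, the relation $B=ZS$ reads
$$
\tilde b_j=\sum_iS_{ij}P_jP_i^{-1}\tilde z_i. \tag{2.6}
$$
By statement 3, the terms with $i\notin J$ have total norm at most $8\eta\|\tilde b_j\|$. In the other terms, replace $P_jP_i^{-1}$ by $I$. By (2.3) and Cauchy–Schwarz, this changes the array by at most $\zeta\kappa/\delta$. Using (2.5) and $\zeta^2\le2D$, we obtain
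$$
\|\tilde B_J-\tilde Z_JS_{JJ}\|\le10\eta\varepsilon+\eta\zeta. \tag{2.7}
$$

As $\|S_{JJ}\|_2\le1$, it follows that $\varepsilon\le2\zeta$. Then (2.5) gives $\kappa\lesssim\eta\delta$. The Ritz vectors have unit norm, so statement 3 gives
$$
\operatorname{tr}(I-S_{JJ}^HS_{JJ})=\|B_J\|^2+\sum_{i\notin J,\,j\in J}|S_{ij}|^2\le2\varepsilon^2/\delta\lesssim D/\delta. \tag{2.8}
$$
The matrix under the trace is positive semidefinite. Hence the singular values of $S_{JJ}$ are $1-O(\eta)$, and $\|S_{JJ}^{-1}-S_{JJ}^H\|\lesssim D/\delta$. Now (2.7) yields $\zeta=(1+O(\eta))\varepsilon$.

Finally, $D_J=\operatorname{tr}(S_{JJ}^{-1}E_{JJ})$. By (2.5), replacing the inverse by the adjoint changes this trace by $O(\eta\varepsilon^2)$. Thus
$$
D_J=\sum_{j\in J}\Big(\sum_{i\in J}S_{ij}z_i\Big)^H(\Lambda_+-\theta_j)b_j+O(\eta\varepsilon^2).
$$
As observed after (2.6), the inner sum differs from $b_j$ by a vector whose $P_j$-weighted norm is at most $8\eta\|\tilde b_j\|$. Therefore $D_J=(1+O(\eta))\varepsilon^2$. This proves statement 2, and the remaining claims follow from (2.7) and (2.8). ∎

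### 2.3. The leading block of the filtered vectors

Consider a sweep with front $k\ge1$ and $\chi\ll1$. Apply Lemma 2.1 to $\mathcal U=\operatorname{span}\{v_1,\dots,v_k\}$. By (2.1), its parameter satisfies $\eta\le\chi$.

Write $q=p_m$ and $q_J=\max_{i\in J}q(\lambda_i)$. By (2.2),
$$
\sum_JD_J\,q_J/g_J\le3\delta\chi. \tag{2.9}
$$
Let $\binom F{H^0}$ have the columns $p_{m_j}(A)v_j/p_{m_j}(\lambda_j)$ for $j\le k$. Thus
$$
F_{ij}=S_{ij}\frac{p_{m_j}(\lambda_i)}{p_{m_j}(\lambda_j)},\qquad
h_j^0=\frac{p_{m_j}(\Lambda_+)b_j}{p_{m_j}(\lambda_j)}.
$$
Entries of $F$ can be very large even when $\chi$ is small. Nevertheless, $F^{-1}$ nearly preserves bounds that are graded like the predicted errors.

**Lemma 2.2.** *If $\chi\ll1$, then $F$ is invertible. Suppose also that $H\in\mathbb C^{(n-k)\times k}$ and $\nu\ge0$ satisfy*
$$
\|\tilde h_j\|\le\nu\|\tilde b_j\|/g_j\qquad(j\le k). \tag{2.10}
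$$
*Then $Y=HF^{-1}$ satisfies*
$$
\|\tilde Y_JS_{JJ}-\tilde H_J\|\lesssim\chi\nu\frac{\sqrt{D_J}}{g_J},\qquad
\|\tilde Y_J\|\le(1+O(\chi))\,\nu\frac{\sqrt{D_J}}{g_J}.
$$

*Proof.* Let $Y$ be any solution of $YF=H$. Then $\tilde h_j=\sum_iF_{ij}P_jP_i^{-1}\tilde y_i$. For $i,j\in J$, inequalities (2.2) and (2.3) give
$$
\|F_{ij}P_jP_i^{-1}-S_{ij}I\|_2\le5|S_{ij}||\lambda_i-\lambda_j|/\delta .
$$
For $j\in J$ and $i\in J'\ne J$, Lemma 2.1(3) and (2.1) give
$$
\|F_{ij}P_jP_i^{-1}\|_2\le4q_{J'}\|\tilde z_i\|\|\tilde b_j\|/(\delta g_J).
$$

Put $\sigma=\delta^{-1}\sum_Jq_J\sqrt{D_J}\,\|\tilde Y_J\|$. Cauchy–Schwarz and Lemma 2.1(2, 4) now yield
$$
\|\tilde Y_JS_{JJ}-\tilde H_J\|\lesssim\chi\|\tilde Y_J\|+\sigma\sqrt{D_J}/g_J .
$$
The singular values of $S_{JJ}$ are $1-O(\chi)$, so
$$
\|\tilde Y_J\|\le(1+O(\chi))(\nu+O(\sigma))\sqrt{D_J}/g_J .
$$
Insert this bound into the definition of $\sigma$ and use (2.9). The result is $\sigma\lesssim\chi(\nu+\sigma)$, whence $\sigma\lesssim\chi\nu$. Both estimates follow.

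For $H=0$ and $\nu=0$, the estimates show that $YF=0$ forces $Y=0$. Hence $F$ is invertible. ∎

## 3. Bounding the error of each filtered vector

We begin with the vectors up to the front, which settles Theorem 1.3. We then examine their interaction with the inaccurate vectors beyond the front. Finally we combine the estimates over a complete run.

### 3.1. The vectors up to the front

**Proposition 3.1.** *Suppose that $\mathcal V'$ contains the columns of $\binom FH$, where $H$ satisfies (2.10) with $\nu\ge1$ and $\nu^2\chi\ll1$. Then*
$$
D_J'\le(1+O(\nu^2\chi))\,\nu^2D_J/g_J^2 .
$$

*Proof.* The space $\mathcal V'$ contains the range of $\binom IY$, where $Y=HF^{-1}$. By Lemmas 2.1(1) and 2.2, the total Ritz value error of this trial space is at most
$$
\|\tilde Y\|^2\lesssim\nu^2D\le\nu^2\chi\delta_* .
$$
By Lemma 2.1(2), its error on the cluster $J$ is therefore $(1+O(\nu^2\chi))\|\tilde Y_J\|^2$. Lemma 2.2 bounds this as claimed. By the Courant–Fischer theorem, enlarging the trial space to $\mathcal V'$ does not increase any of the first $k$ Ritz values. ∎

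*Proof of Theorem 1.3.* For $k=\ell$, inequality (2.1) shows that $H^0$ satisfies (2.10) with $\nu=1$. Lemma 2.2 gives the dimension, and Proposition 3.1 gives the bound on $D_J'$.

Let $J=\{a\}$. Combining Lemma 2.2 with Lemma 2.1(5) for $\mathcal V'$, we find
$$
\|\tilde b_a'-(S'_{aa}/S_{aa})\tilde h_a^0\|\lesssim\chi\sqrt{D_J}/g_a,\qquad |S'_{aa}/S_{aa}|\le1+O(\chi).
$$
We also have
$$
\|P_a\tilde h_a^0\|\le\|P_a\tilde b_a\|/g_a,\qquad
\|P_a\|_2\sqrt{D_J}\lesssim\sqrt{w/\delta}\,\|P_a\tilde b_a\|.
$$
The residual formula of Lemma 2.1(5), used before and after the sweep, gives (1.2). ∎

### 3.2. The vectors beyond the front

Let $\mathcal V$ be regular, and put $T_2=(t_{k+1},\dots,t_\ell)$. We do not assume that $T_2$ is small, only that
$$
w(1+\|T_2\|^2)\le\delta K \tag{3.1}
$$
for some number $K$. Define the following matrix of order $n-k$:
$$
\Gamma=\operatorname{diag}(q(\lambda_{k+1}),\dots,q(\lambda_\ell),1,\dots,1).
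$$
By (2.1), $|p_d(\Lambda_+)|\le\Gamma$ entrywise for all $d\le m$.

The next result says that the vectors beyond the front converge almost as if all degrees were equal.

**Proposition 3.2.** *Assume (3.1) and $K\chi\ll1$. Then $\mathcal V'$ is regular, and*
$$
\|t_i'\|\le(1+O(K\chi))\,\|t_i\|/q(\lambda_i)\qquad(k<i\le\ell).
$$

*Proof.* If $k=0$, then $t_i'=q(\Lambda_3)t_i/q(\lambda_i)$, which is the classical argument. Let $k\ge1$. Apply Lemma 2.2 to $H=\Gamma^{-1}H^0$ with $\nu=1$. It shows that $\mathcal V'$ contains the range of $\binom I{\Gamma Y}$, where
$$
\|Y_J\|\lesssim\sqrt{D_J/\delta}\,/g_J. \tag{3.2}
$$

Fix $i$ with $k<i\le\ell$, and define $f\in\mathbb C^k$ by $f_j=v_j^Hu_i$. Since $r_j\perp u_i$,
$$
(\theta_j-\lambda_i)f_j=v_j^HX_3(\Lambda_3-\lambda_i)t_i .
$$
We have $0\le\Lambda_3-\lambda_i\le\Lambda_3-\lambda_j$, so the right side has modulus at most $\sqrt w\,\|\tilde b_j\|\|t_i\|$. Also $\lambda_i-\theta_j\ge\delta/2$. This bounds $f$, and Lemma 2.1(3) then bounds $Sf$:
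$$
\|f_J\|+\|(Sf)_J\|\lesssim\sqrt{wD_J}\,\|t_i\|/\delta. \tag{3.3}
$$

The vector $u_i-\binom SBf$ is a combination of $v_{k+1},\dots,v_\ell$. These all receive the filter $q$, so its image under $q(A)$ lies in $\mathcal V'$. Add $\binom I{\Gamma Y}q(\Lambda_1)Sf$ to this image. We obtain an element of $\mathcal V'$ whose first $k$ entries vanish and whose other entries are
$$
\Gamma\left[\binom{\mathbf e_{i-k}}{q(\Lambda_3)t_i}+\xi_i\right],\qquad
\xi_i=Yq(\Lambda_1)Sf-\Gamma^{-1}q(\Lambda_+)Bf .
$$
Here $\mathbf e_{i-k}$ is a coordinate vector. By (3.2), (3.3), (2.9) and $\|B_J\|\lesssim\sqrt{D_J/\delta}$,
$$
\|\xi_i\|\lesssim\frac{\sqrt w\,\|t_i\|}{\delta^{3/2}}\sum_J\frac{D_Jq_J}{g_J}\lesssim\chi\sqrt{w/\delta}\,\|t_i\|. \tag{3.4}
$$

Collect the $\xi_i$ in $\Xi=\binom{\Xi_2}{\Xi_3}$, with $\Xi_2$ square. By (3.1), $\|\Xi\|\lesssim\chi\sqrt K\ll1$, so $I+\Xi_2$ is invertible. We have now constructed $\ell$ elements of $\mathcal V'$ whose leading $\ell\times\ell$ block is block triangular and invertible. Thus $\mathcal V'$ is regular.

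The matrix $R=T_2'q(\Lambda_2)$ satisfies
$$
R(I+\Xi_2)=q(\Lambda_3)T_2+\Xi_3 .
$$
This first gives $1+\|R\|\lesssim\sqrt{\delta K/w}$. Reading the equation by columns then gives
$$
q(\lambda_i)\|t_i'\|\le\|t_i\|+(1+\|R\|)\|\xi_i\|.
$$
Now use (3.4) and $K\ge1$. ∎

There is also an effect in the opposite direction. The error of a leading vector has components along $x_{k+1},\dots,x_\ell$, and the filter amplifies them. The Rayleigh–Ritz step removes them to the extent that these eigenvectors are represented in $\mathcal V'$.

**Lemma 3.3.** *Suppose that $\mathcal V'$ is regular. Let*
$$
\nu^2=\max\Big\{\pi_0+\sum_{k<i\le\ell}\pi_i\,q(\lambda_i)^2\Big\}\ge1, \tag{3.5}
$$
*where the maximum is over probability vectors $(\pi_0,\pi_{k+1},\dots,\pi_\ell)$ with $\pi_i\le\pi_0(w/\delta)\|t_i'\|^2$. Then $\mathcal V'$ contains the columns of an array $\binom FH$ satisfying (2.10) with this $\nu$.*

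*Proof.* For $i>k$, the first $k$ entries of $u_i'$ vanish. Let $\mathcal G\subset\mathbb C^{n-k}$ be spanned by the remaining parts of these vectors. We may replace $h_j^0$ by any $h_j\in h_j^0+\mathcal G$. Choose the one minimizing $\|P_jh_j\|$, and assume that it is nonzero, since otherwise there is nothing to prove.

Then $\tilde h_j\perp P_j\mathcal G$, so
$$
\|\tilde h_j\|^2=\tilde h_j^H\tilde h_j^0\le\|\Gamma\tilde h_j\|\,\|\tilde b_j\|/g_j .
$$
Let $\pi_i$ be the fraction of $\|\tilde h_j\|^2$ carried by the coordinate of $x_i$, and $\pi_0$ the fraction carried by the last $n-\ell$ coordinates. Orthogonality to $P_j\binom{\mathbf e_{i-k}}{t_i'}$ gives
$$
(\lambda_i-\lambda_j)\pi_i\le w\|t_i'\|^2\pi_0 .
$$
Since $\lambda_i-\lambda_j\ge\delta$, this probability vector is feasible in (3.5). Hence $\|\Gamma\tilde h_j\|\le\nu\|\tilde h_j\|$, and (2.10) follows. ∎

### 3.3. A complete run

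When the front passes a cluster, we must convert between the two measures of its error. Let $T_J$ consist of the columns of $T$ indexed by $J$.

**Lemma 3.4.** *Let $\mathcal V$ be regular, and let $k\le\ell$ be the last index of a cluster.*

1. *If (3.1) holds and $\delta_*^{-1}\sum_JD_J\ll1$, then $w\|T_J\|^2\le2KD_J$.*
2. *If $\delta_*^{-1}w\sum_{i\le k}\|t_i\|^2\ll1$, then $D_J\le2w\|T_J\|^2$.*

*Proof.* For statement 1, the span of the first $k$ Ritz vectors is the range of $\binom IZ$. Split $z_i$ into $z_{i,2}\in\mathbb C^{\ell-k}$ and $z_{i,3}\in\mathbb C^{n-\ell}$. The columns of $\binom IZ$ lie in $\mathcal V$, so $t_i=z_{i,3}-T_2z_{i,2}$. Thus
$$
w\|t_i\|^2\le w(1+\|T_2\|^2)\|z_i\|^2\le K\|\tilde z_i\|^2,
$$
and Lemma 2.1(2) applies.

For statement 2, use the trial space $\operatorname{span}\{u_1,\dots,u_k\}$. Its matrix $Z$ satisfies $\|\tilde Z_J\|^2\le w\|T_J\|^2$. Lemma 2.1(1, 2) and the Courant–Fischer theorem give the claim. ∎

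*Proof of Theorem 1.4.* Let $q^{(s)}$ be the filter of top degree in sweep $s$. Put $k_0=0$ and
$$
W_{i,s}=q^{(1)}(\lambda_i)\cdots q^{(s)}(\lambda_i)\ge G_{i,s}\ge1 .
$$
We choose $c_0$ so small that all smallness hypotheses below hold and the products $\prod_s(1+O(K\chi_s))$ below are at most 2.

*Step 1: indices beyond the front.* By induction with Proposition 3.2, every $\mathcal V_s$ is regular and
$$
\|t_i^{(s)}\|\le2\|t_i^{(0)}\|/W_{i,s}\qquad(k_s<i\le\ell). \tag{3.6}
$$
Indeed, the fronts do not decrease, so (3.6) and the definition of $K$ supply (3.1) for the next sweep. Since $\sin\angle(x_a,\mathcal V_N)\le\|t_a^{(N)}\|$, this proves (1.4) for $a>k_N$.

*Step 2: the accumulated loss.* Let $\nu_s$ be given by (3.5) in sweep $s$. We claim that
$$
\nu_s^2\le K,\qquad \prod_{s=1}^N\nu_s^2\le K^\omega. \tag{3.7}
$$
Put $\psi_{i,s}=4w\|t_i^{(0)}\|^2/(\delta W_{i,s}^2)$ for $i\le\ell$. Then $1+\sum_i\psi_{i,0}\le K$. By (3.6), every feasible probability vector satisfies $\pi_i\le\pi_0\psi_{i,s}$. Consequently,
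$$
\pi_0+\sum_i\pi_iW_{i,s}^2\le K .
$$
As $q^{(s)}(\lambda_i)\le W_{i,s}$, we get $\nu_s^2\le K$, and the product is at most $K^N$.

If the interval and the top degree are constant, then $q^{(s)}(\lambda_i)=W_{i,s}^{1/s}$. Jensen's inequality gives $\nu_s^2\le K^{1/s}$, and the product is at most $K^{1+\ln N}$.

For the bound independent of $N$, note that $\pi_0\le1-\pi_i$ implies $\pi_i\le\psi_{i,s}/(1+\psi_{i,s})$. Since $\psi_{i,s-1}=q^{(s)}(\lambda_i)^2\psi_{i,s}$,
$$
\nu_s^2\le1+\sum_{i\le\ell}\frac{\psi_{i,s-1}-\psi_{i,s}}{1+\psi_{i,s}}\le\prod_{i\le\ell}\frac{1+\psi_{i,s-1}}{1+\psi_{i,s}} .
$$
The product over $s$ telescopes and is at most $K^\ell$. This proves (3.7).

*Step 3: clusters passed by the front.* Let $s_0$ be the first sweep with $J\subset\{1,\dots,k_{s_0}\}$. Apply Lemma 3.4(1) to $\mathcal V_{s_0-1}$ with $k=k_{s_0}$. It gives
$$
w\sum_{i\le k}\|t_i^{(s_0-1)}\|^2\le2K\delta_*\chi_{s_0}\le2c_0\delta_* .
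$$
Thus Lemma 3.4(2) applies. Together with (3.6), it yields
$$
D_J^{(s_0-1)}\le8w\tau^2/G_{J,s_0-1}^2\le2\delta K/G_{J,s_0-1}^2 .
$$
Now apply Proposition 3.1 and Lemma 3.3 in sweeps $s_0,\dots,N$. By (3.7),
$$
D_J^{(N)}\le4\delta K^{\omega+1}/G_{J,N}^2. \tag{3.8}
$$

The last of these applications also gives $\sum_JD_J^{(N)}\le2K\delta_*\chi_N\le2c_0\delta_*$. Hence Lemma 2.1 applies to the first $k_N$ Ritz vectors of $\mathcal V_N$. For $a\in J$ it shows that
$$
\sin^2\angle(x_a,\mathcal V_N)\le\operatorname{tr}(I-S_{JJ}S_{JJ}^H)\le4D_J^{(N)}/\delta,\qquad \|r_a\|^2\le4wD_J^{(N)} .
$$
With (3.8) and $\theta_a-\lambda_a\le D_J^{(N)}$, the remaining claims follow. ∎

*Proof of Corollary 1.5.* We prove $\chi_s\le c_0/(NK)$ by induction on $s$. If this holds before sweep $s$, the preceding proof applies to the first $s-1$ sweeps. Then every cluster $J\subset\{1,\dots,k_s\}$ satisfies
$$
w\|T_J^{(s-1)}\|^2\le8\delta K^{\omega+2}/G_{J,s-1}^2 .
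$$
For clusters up to $k_{s-1}$, this follows from (3.8) and Lemma 3.4(1). For the others it follows from (3.6).

The left side of (1.5) is at least one, so $G_{J,s-1}^2\ge L$. Summing over $J$ and using $\delta_*\ge\delta/\ell$, we get $w\sum_{i\le k_s}\|t_i^{(s-1)}\|^2\le c_0\delta_*$. Lemma 3.4(2) now gives
$$
D_J^{(s-1)}\le16\delta K^{\omega+2}/G_{J,s-1}^2 .
$$
Inserting this and (1.5) into (1.1) yields $\chi_s\le16\ell^2K^{\omega+2}/L=c_0/(NK)$. ∎

### 3.4. Random starts and the extra vectors

*Remark.* For a standard real or complex Gaussian start, $\tau^2\le8n\ell^3/\varphi^3$ with probability at least $1-\varphi$. Indeed, $T^{(0)}=\Omega_3\Omega^{-1}$ with independent Gaussian blocks. Each row of $\Omega^{-1}$ has norm distributed as $1/|z|$, with $z$ standard Gaussian, and $\Pr(|z|\le x)\le x$. A union bound gives $\|\Omega^{-1}\|^2\le4\ell^3/\varphi^2$ except with probability $\varphi/2$. Markov's inequality for $\Omega_3$ completes the estimate.

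Take $\delta=\min\{w,e/(\ell m^2)\}$, using the smallest $e$ and largest $m$ of the run. Then $K$ is bounded by a polynomial in $n$, $m$, $w/e$ and $1/\varphi$, for every spectrum.

Usually only $\mathsf{nev}<\ell$ eigenpairs are wanted, and the other columns serve to improve the rate. In the ordering of [2], these extra columns receive the largest degrees. Liu, Ma and Shao [7] found that such columns can be dropped and reinserted periodically at little cost in convergence. The next result shows that, if they remain in the projection, they need only be filtered briefly.

**Corollary 3.5.** *Fix $A$, a regular start, a degree $m\ge1$ and an interval with $\lambda_\ell<\alpha\le\lambda_{\ell+1}$. Suppose that $\lambda_{\mathsf{nev}}<\lambda_{\mathsf{nev}+1}$. As $\mathsf{tol}\to0$, there is a schedule with degrees in $\{0,m\}$ that brings the first $\mathsf{nev}$ residuals below $\mathsf{tol}$, in which*

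- *column $a\le\mathsf{nev}$ receives total degree $m\ln(1/\mathsf{tol})/\ln p_m(\lambda_a)+O(1)$;*
- *each extra column receives total degree $O(\ln\ln(1/\mathsf{tol}))$.*

*The constants depend on the fixed data.*

*Proof.* Let $\delta$ be the smallest nonzero eigenvalue gap, and let $N$ be a sufficiently large multiple of $\ln(1/\mathsf{tol})$. Since $\omega\le\ell$, we have $L=O(N)$.

Use equal degrees $m$ and front zero until $G_{j,s}^2\ge Lp_m(\lambda_j)$ for all $j\le\ell$. This takes $O(\ln N)$ sweeps. From then on, (1.5) holds with front $\ell$ for all choices of degrees up to $m$. Give the extra columns degree zero, and filter column $a\le\mathsf{nev}$ until $\sqrt{w\delta}\,\epsilon_a<\mathsf{tol}$. The numerator of $\epsilon_a$ is bounded, which gives the stated total. ∎

## 4. Exact examples at the limits of the theory

The restrictions above are already visible for $n=3$ and $\ell=2$. Let $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ have distinct eigenvalues. Take $\alpha=\lambda_3<\beta$, and let $\delta$ be the smaller gap. Fix a real regular start with $t_1^{(0)}t_2^{(0)}\ne0$.

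The first sweep gives both columns degree $M$. The second uses the degrees $(0,m)$, where $m=\lfloor\mu M\rfloor$ and $\mu>0$ is fixed. In this section asymptotic notation refers to $M\to\infty$, and constants may depend on the fixed data.

After the first sweep, $|t_i|\asymp\rho_i^{-M}$. Let $y=(y_1,y_2,y_3)^T$ be the first Ritz vector of $\mathcal V_1$, with $y_1>0$. Lemma 2.1, identity (2.4) and the relation $y_3=t_1y_1+t_2y_2$ give
$$
y_1\to1,\qquad y_2\sim-\sigma t_1t_2,\qquad y_3\sim t_1,\qquad
\sigma=\frac{\lambda_3-\lambda_1}{\lambda_2-\lambda_1}>1. \tag{4.1}
$$
Put $q_i=p_m(\lambda_i)$ and $\xi=q_1t_1^2$. With front $k=1$, the second sweep has
$$
\chi\asymp\xi\asymp\rho_1^{(\mu-2)M}.
$$

Consider any plane spanned by $y$ and $u=(0,1,t)^T$. Its direction orthogonal to $y$ is $u-fy$, where $f=y_2+y_3t$. Filter this vector with $p_m$, and add $q_1fy$ to cancel the first entry. The new plane is spanned by $y$ and $(0,1,t')^T$, where
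$$
t'=\frac{t+(q_1-1)y_3f}{q_2+(q_1-q_2)y_2f}. \tag{4.2}
$$

### 4.1. The factor two is sharp

**Theorem 4.1.** *In the setting above, let*
$$
R=p_m(\lambda_2)\,\frac{\sin\angle(x_2,\mathcal V_2)}{\sin\angle(x_2,\mathcal V_1)}
$$
*be the ratio of the actual error to the predicted one.*

1. *If $\mu<2$, then $R\to1$.*
2. *If $\mu>2$, then $R$ grows exponentially in $M$, so the bound (1.4) fails for large $M$.*
3. *If $\mu>2$ and $\rho_1^{\mu-2}>\rho_2^{\mu+1}$, then $\sin\angle(x_2,\mathcal V_2)\to1$.*

*Proof.* For $t=t_2$, relations (4.1) give $f\sim-(\sigma-1)t_1t_2$. Hence
$$
t'=t_2\,\frac{1-(\sigma-1)\xi(1+o(1))}{q_2+\sigma(\sigma-1)\xi t_2^2(1+o(1))}.
$$
The new plane has normal $(y_2t'-y_3,-y_1t',y_1)^T$. Therefore $\sin\angle(x_2,\mathcal V_2)\sim|t'|/\sqrt{1+t'^2}$. Also $\sin\angle(x_2,\mathcal V_1)\sim|t_2|$.

If $\mu<2$, then $\xi\to0$ and $t'\sim t_2/q_2$.

If $\mu>2$, then
$$
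|t'|\asymp\min\{\xi|t_2|/q_2,\ 1/|t_2|\},\qquad R\asymp\min\{\xi,\ q_2/|t_2|\},
$$
and $R$ grows exponentially. Finally, $\xi|t_2|/q_2\asymp(\rho_1^{\mu-2}/\rho_2^{\mu+1})^M$. Under the last hypothesis this forces $|t'|\to\infty$. ∎

For every $\mu>2$, the hypothesis of statement 3 holds when $\lambda_2$ is close enough to $\lambda_3$. The vector that receives the *larger* degree then goes from exponential accuracy to no accuracy in one sweep.

### 4.2. Hard locking can stagnate forever

It is known that many hard-locked vectors can limit the attainable accuracy [4]. With a polynomial filter, one locked vector is enough, even when the coupling number tends to zero.

**Theorem 4.2.** *In the setting above, let $1<\mu<2$. Suppose that $\rho_1^{\mu-1}>\rho_2^{\mu+1}$ and that $(2-\mu)\ln\rho_1/(\mu\ln\rho_2)$ is not an integer. Let $\mathsf{tol}$ be twice the residual norm of $y$, so that $\rho_1^m\asymp\mathsf{tol}^{-\mu}$. Lock the first vector after the first sweep, and filter the second with degree $m$ in all later sweeps. For all sufficiently large $M$:*

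1. *with hard locking, the second residual never falls below $\mathsf{tol}$;*
2. *with soft locking, both residuals are below $\mathsf{tol}$ after a number of sweeps independent of $M$.*

*Proof.* By Lemma 2.1, $\mathsf{tol}\asymp|t_1|$. With hard locking, $y$ never changes, so the run is the iteration of (4.2) starting from $t_2$. Since $\xi\to0$, we have, uniformly for $|t|\le|t_2|$,
$$
t'=(1+o(1))\,t/q_2-(1+o(1))\,t_*,\qquad t_*=\sigma\xi t_2/q_2 .
$$
As $q_2\to\infty$, the interval $|t|\le|t_2|$ is invariant. The iterate after $s\ge1$ steps is
$$
t^{[s]}=t_2\prod_{j=1}^s\frac{1+o(1)}{q_2}-(1+o(1))\,t_*,
$$
with all $o(1)$ terms uniform in $s$.

The ratio of the first term to $t_*$ decreases with $s$. For fixed $s$ it has order $(\rho_1^{2-\mu}/\rho_2^{\mu(s-1)})^M$. By the non-integrality assumption, this ratio tends to infinity for finitely many $s$, and to zero uniformly for all other $s$. Thus $|t^{[s]}|\ge|t_*|/2$ for all $s\ge0$ once $M$ is large.

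The active vector $u-fy$ tends to $x_2$ uniformly in $s$, and its third entry is $t^{[s]}+o(t_1)$. Moreover,
$$
|t_*|/|t_1|\asymp(\rho_1^{\mu-1}/\rho_2^{\mu+1})^M\to\infty .
$$
The third entry of its residual is therefore at least a constant multiple of $|t_*|$ in modulus. This exceeds $\mathsf{tol}$ and proves statement 1.

With soft locking, $\theta_1$ never increases. Hence $\chi_s=O(\xi)\to0$, and Theorem 1.4 applies for each fixed $N$. Choose $N$ with $\rho_2^{1+\mu(N-1)}>\rho_1$. Then $t_2^{(N)}=o(t_1)$ by (3.6), and Lemma 2.1 gives $\|r_2\|=o(\mathsf{tol})$. The same lemma gives $\|r_1\|^2\sim w(\theta_1-\lambda_1)$, so $\|r_1\|\le(1/2+o(1))\,\mathsf{tol}$. ∎

## 5. Summary and conclusions

We have proved that Ritz vectors filtered with different Chebyshev degrees converge at their individually predicted rates, provided the coupling number is small. The result allows adaptive degrees and intervals, any regular start, and inaccurate trailing vectors of top degree. Clusters converge at the rate of their slowest member.

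The coupling condition limits the spread of the degrees to about twice the degree already accumulated, and the factor two is sharp. Within this limit the extra vectors need very little filtering when the tolerance is small. The examples also show that the amplification $\rho_1^m$, which [2] uses to select a QR factorization, matters even in exact arithmetic. Hard locking can fail when it is of order $\mathsf{tol}^{-\mu}$ for any $1<\mu<2$.

Our positive results concern soft locking and do not include rounding errors. We have not optimized the constants, and the factor $K$ makes (1.3) conservative at practical problem sizes. A matching sufficient condition for hard locking remains to be established.

## References

[1] M. Berljafa, D. Wortmann and E. Di Napoli, *An optimized and scalable eigensolver for sequences of eigenvalue problems*, Concurrency Comput. Pract. Exp. 27 (2015), 905–922.

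[2] E. Di Napoli and X. Wu, *Estimating the condition number of Chebyshev filtered vectors with application to the ChASE library*, arXiv:2603.10514 (2026).

[3] A. Horning and Y. Nakatsukasa, *Twice is enough for dangerous eigenvalues*, SIAM J. Matrix Anal. Appl. 43 (2022), 68–93.

[4] A. V. Knyazev, M. E. Argentati, I. Lashuk and E. E. Ovtchinnikov, *Block Locally Optimal Preconditioned Eigenvalue Xolvers (BLOPEX) in hypre and PETSc*, SIAM J. Sci. Comput. 29 (2007), 2224–2239.

[5] N. Kodali, K. Ramakrishnan and P. Motamarri, *Residual-based Chebyshev filtered subspace iteration for Hermitian eigenvalue problems tolerant to inexact matrix-vector products*, arXiv:2503.22652 (2025).

[6] A. Levitt and M. Torrent, *Parallel eigensolvers in plane-wave Density Functional Theory*, Comput. Phys. Commun. 187 (2015), 98–105.

[7] Y. Liu, Y. Ma and M. Shao, *On a shrink-and-expand technique for symmetric block eigensolvers*, arXiv:2409.05572 (2024).

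[8] Y. Nakatsukasa, *Sharp error bounds for Ritz vectors and approximate singular vectors*, Math. Comp. 89 (2020), 1843–1866.

[9] E. Ovtchinnikov, *Cluster robustness of preconditioned gradient subspace iteration eigensolvers*, Linear Algebra Appl. 415 (2006), 140–166.

[10] H. Rutishauser, *Computational aspects of F. L. Bauer's simultaneous iteration method*, Numer. Math. 13 (1969), 4–13.

[11] Y. Saad, *Numerical Methods for Large Eigenvalue Problems*, SIAM, Philadelphia, 2011.

[12] G. W. Stewart, *Accelerating the orthogonal iteration for the eigenvectors of a Hermitian matrix*, Numer. Math. 13 (1969), 362–376.

[13] J. Winkelmann, P. Springer and E. Di Napoli, *ChASE: Chebyshev Accelerated Subspace iteration Eigensolver for sequences of Hermitian eigenvalue problems*, ACM Trans. Math. Software 45 (2019), no. 2.

[14] X. Xu, Y. Ni, S. Li and J. Zhang, *Adaptive polynomial filtering for Hermitian interior eigenproblems: convergence analysis*, arXiv:2604.00914 (2026).

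[15] M. Zhou, M. E. Argentati, A. V. Knyazev and K. Neymeyr, *Sharp majorization-type cluster robust bounds for block filters and eigensolvers*, SIAM J. Matrix Anal. Appl. 44 (2023).
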